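\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\scp}[2]{\langle {#1},{#2}\rangle}

\title[Flexible sparsity regularization: A short convergence proof]
{Nonconvex flexible sparsity regularization: A short convergence proof for the monotone scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Least squares problems in $\ell^2$ with a smoothed nonconvex penalty of
variable exponent can be treated by iterative reweighting. Ghilli, Lorenz and
Resmerita showed that this scheme is strictly monotone, that its iterates have
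cluster points, and that all of these are stationary. We give a short,
self-contained proof of their theorem which estimates neither the amount of
descent nor the distance between successive iterates. One further identity
shows that weak and norm cluster points coincide.
\end{abstract}
\maketitle

\section{Introduction}

This note deals with the computation of sparse approximate solutions of a
linear equation $Ax=y$ by means of the penalty $\sum_k|x_k|^{p_k}$, in which
every coefficient has its own exponent $p_k\in(0,1)$; see \cite{LR} for
background on such flexible penalties. Ghilli, Lorenz and Resmerita \cite{GLR}
smooth the penalty near the origin and solve a sequence of weighted quadratic
Tikhonov problems. Our aim is to simplify the proof of their convergence
theorem \cite[Theorem~5.1]{GLR}, under unchanged assumptions.

We begin with the earlier arguments. The scheme was introduced for a fixed
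exponent by Ito and Kunisch \cite{IK}. It belongs to the half-quadratic
methods, whose underlying majorization goes back at least to \cite{GR}. The
proof in \cite{GLR} follows that of \cite[Theorem~2.2]{GK}, which in turn
follows \cite{IK}. One tests the iteration with $x^{i+1}-x^i$ to get a weighted
energy inequality. A lower bound for the weights along the whole sequence turns
this into a descent by at least $\kappa\norm{x^{i+1}-x^i}^2$. Summation then
shows that a subsequence and its shift have the same weak limit, so that one
can pass to the limit in the iteration. Coercivity of the smoothed functional
is used in \cite{GLR} without proof.

Other arguments are available for majorization methods in finite dimension.
One can bound the gradient by the amount of descent, using a uniform curvature
bound, as in \cite[Lemma~2]{CJPT} and \cite[Proposition~2.1]{Mairal}. The
closest work to ours is \cite[Theorem~1]{RHL}, by Razaviyayn, Hong and Luo, who
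compare the new iterate with a fixed point of the space and pass to the limit
in the majorants. This requires the functional and the majorants to be
continuous, which fails here for the weak topology (see Remark~\ref{rem:weak}).

We keep the comparison of \cite{RHL}, but let the competitor move with the
iterate: it is $x^i+te_k$, where $e_k$ is a canonical basis vector. Perturbing
a sequence by a fixed vector is a classical device from the calculus of
variations. Here it cancels all terms that are not weakly continuous and leaves
a quadratic polynomial in $t$, whose linear coefficient is the $k$-th component
of the optimality condition. The energy inequality, the constant $\kappa$, the
summation and the shifted subsequence all become unnecessary. The three
assertions of the theorem, including the coercivity behind one of them, follow
by inserting $x^i$, $0$ and $x^i+te_k$ into the majorant.

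The note has two main parts. Section~\ref{sec:maj} describes the scheme and its
majorization, and Section~\ref{sec:conv} contains the theorem, its proof and
some complements.

\section{Quadratic majorization of the smoothed problem}\label{sec:maj}

Let $A$ be a bounded linear operator from the real space $\ell^2$ to a Hilbert
space $Y$, and let $y\in Y$ and $\alpha,\eps>0$. As in \cite{GLR}, the
exponents satisfy
\[
p_k\in(0,1),\qquad p:=\inf_{k\in\NN}p_k>0 .
\]
The smoothed functional is
\[
J_\eps(x)=\frac12\norm{Ax-y}^2+\alpha\sum_{k\in\NN}\Psi_k(x_k^2),
\qquad
\Psi_k(s)=
\begin{cases}
\frac{p_k}{2}\,\eps^{p_k-2}s, & 0\le s\le\eps^2,\\[2pt]
s^{p_k/2}-(1-\frac{p_k}{2})\eps^{p_k}, & s\ge\eps^2.
\end{cases}
\]
We have $\Psi_k(0)=0$, and the derivative
$\Psi_k'(s)=\frac{p_k}{2}\max(\eps^2,s)^{p_k/2-1}$ is positive, continuous and
nonincreasing. Thus $\Psi_k$ is nonnegative and concave. Denote by $W(x)$ the
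diagonal operator with entries
\[
w_k(x)=2\alpha\Psi_k'(x_k^2)=\frac{\alpha p_k}{\max(\eps,|x_k|)^{2-p_k}} .
\]
We call $x\in\ell^2$ \emph{stationary} if it solves the first order optimality
condition
\begin{equation}\label{opt}
A^*Ax+W(x)x=A^*y .
\end{equation}
The monotone scheme starts from any $x^0\in\ell^2$ and freezes the weights in
each step:
\begin{equation}\label{iter}
A^*Ax^{i+1}+W(x^i)x^{i+1}=A^*y,\qquad i\ge0 .
\end{equation}

The formula for the weights gives
\begin{equation}\label{weights}
\alpha p\,\max(1,\eps,\norm{x})^{p-2}\le w_k(x)\le\alpha\max(1,\eps^{-2}).
\end{equation}
Hence $J_\eps$ is finite on $\ell^2$, since
$\alpha\Psi_k(s)\le\frac12w_k(0)s$. Moreover, $A^*A+W(x)$ is bounded,
self-adjoint and coercive for each $x$. So \eqref{iter} has exactly one
solution. As \eqref{iter} is the normal equation of $Q_{x^i}$, where
\[
Q_x(z)=\frac12\norm{Az-y}^2+\frac12\sum_{k\in\NN}w_k(x)z_k^2 ,
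\]
the iterate $x^{i+1}$ is the unique minimizer of $Q_{x^i}$.

A concave function lies below its tangents, so that
$\alpha\Psi_k(z_k^2)-\alpha\Psi_k(x_k^2)\le\frac12w_k(x)(z_k^2-x_k^2)$. Summing
over $k$ and adding the data terms, we obtain the usual half-quadratic
majorization
\begin{equation}\label{maj}
J_\eps(z)-J_\eps(x)\le Q_x(z)-Q_x(x)\qquad\text{for all }x,z\in\ell^2 .
\end{equation}

\section{Convergence of the monotone algorithm}\label{sec:conv}

As in the proof given in \cite{GLR}, a cluster point is the weak limit in
$\ell^2$ of a subsequence. Proposition~\ref{prop:norm} will show that the norm
topology leads to the same set.

\begin{theorem}[{\cite[Theorem~5.1]{GLR}}]\label{thm}
Every sequence $(x^i)$ produced by \eqref{iter} has the following properties.
\begin{enumerate}
\item[(i)] For each $i$, either $J_\eps(x^{i+1})<J_\eps(x^i)$, or
$x^{i+1}=x^i$ and this point is stationary.
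\item[(ii)] The sequence has a cluster point.
\item[(iii)] All its cluster points are stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{maj} and the minimality of $x^{i+1}$, every $z\in\ell^2$ satisfies
\begin{equation}\label{key}
J_\eps(x^{i+1})-J_\eps(x^i)\le Q_{x^i}(x^{i+1})-Q_{x^i}(x^i)
\le Q_{x^i}(z)-Q_{x^i}(x^i),
\end{equation}
and the second inequality is strict unless $z=x^{i+1}$.

(i) Take $z=x^i$ in \eqref{key}. This gives strict descent unless
$x^{i+1}=x^i$, in which case \eqref{iter} is \eqref{opt}.

(ii) Take $z=0$ in \eqref{maj}. Since $J_\eps(0)=Q_x(0)$, we find with
\eqref{weights} that
\begin{equation}\label{coercive}
J_\eps(x)\ge Q_x(x)\ge\frac{\alpha p}{2}\norm{x}^p
\qquad\text{whenever }\norm{x}\ge\max(1,\eps).
\end{equation}
As $J_\eps(x^i)\le J_\eps(x^0)$, the sequence $(x^i)$ is bounded and has a
weakly convergent subsequence.

(iii) Fix $k\in\NN$ and $t\in\R$, and take $z=x^i+te_k$ in \eqref{key}:
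\[
J_\eps(x^{i+1})-J_\eps(x^i)\le
t\Big(\scp{Ax^i-y}{Ae_k}+w_k(x^i)x^i_k\Big)
+\frac{t^2}{2}\Big(\norm{Ae_k}^2+w_k(x^i)\Big).
\]
The left-hand side tends to $0$, because $(J_\eps(x^i))$ is nonincreasing and
nonnegative. The right-hand side is a continuous function of the two numbers
$\scp{x^i}{A^*Ae_k}$ and $x^i_k$. Along a subsequence converging weakly to
$\bar x$, we therefore obtain
\[
0\le t\Big(\scp{A\bar x-y}{Ae_k}+w_k(\bar x)\bar x_k\Big)
+\frac{t^2}{2}\Big(\norm{Ae_k}^2+w_k(\bar x)\Big).
\]
This holds for all $t\in\R$, so the coefficient of $t$ vanishes. That is the
$k$-th component of \eqref{opt} at $\bar x$, and $k$ was arbitrary.
\end{proof}

The following complement goes beyond what is proved in \cite{GLR}. It shows
that Theorem~\ref{thm} remains true if cluster points are understood in the
sense of the norm.

\begin{proposition}\label{prop:norm}
If $(x^{i_l})$ converges weakly to $\bar x$, then
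$\norm{x^{i_l+1}-\bar x}\to0$. In particular, the weak and the norm cluster
points of $(x^i)$ are the same.
\end{proposition}

\begin{proof}
Subtracting \eqref{opt} at $\bar x$ from \eqref{iter} gives
\[
\big(A^*A+W(x^i)\big)(x^{i+1}-\bar x)=\big(W(\bar x)-W(x^i)\big)\bar x .
\]
Since $(x^i)$ is bounded, \eqref{weights} provides $c>0$ with $w_k(x^i)\ge c$
for all $i$ and $k$. Consequently,
\[
c^2\norm{x^{i+1}-\bar x}^2\le
\sum_{k\in\NN}\big(w_k(\bar x)-w_k(x^i)\big)^2\,\bar x_k^2 .
\]
Along $i=i_l$ each summand tends to $0$. The weights are uniformly bounded and
$\bar x\in\ell^2$, so the sum tends to $0$ by dominated convergence.
\end{proof}

\begin{remark}\label{rem:weak}
In part (iii) it matters that the limit is taken in the difference
$Q_{x^i}(x^i+te_k)-Q_{x^i}(x^i)$, because $J_\eps$ itself is never weakly
sequentially continuous. Indeed, $(\eps e_n)$ converges weakly to $0$, whereas
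\[
J_\eps(\eps e_n)\ge J_\eps(0)-\eps\scp{e_n}{A^*y}+\frac{\alpha p}{2}\min(1,\eps)
\qquad\text{and}\qquad \scp{e_n}{A^*y}\to0 .
\]
\end{remark}

\begin{remark}
Both proofs also cover the logarithmic variant that is tested numerically in
\cite[Section~5.2]{GLR}. There $\Psi_k$ is replaced by $\log(1+\Psi_k)$, which
is again nonnegative, concave and continuously differentiable. The weights are
divided by $1+\Psi_k(x_k^2)$, so on bounded sets they still lie between two
positive constants. Only the boundedness of the iterates needs a further
argument. It follows from
\[
\sum_k\log\big(1+\Psi_k(x_k^2)\big)\ge\log\Big(1+\sum_k\Psi_k(x_k^2)\Big)
\]
and from \eqref{coercive} with $A=0$ and $y=0$.
\end{remark}

\section{Conclusions}

The convergence theorem for the monotone scheme follows from the tangent
inequality \eqref{maj} and the minimality of each iterate, without any
quantitative descent estimate. The assumption $\inf_kp_k>0$ serves in this
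proof only to make the iterates exist and stay bounded, while stationarity is
checked one coordinate at a time. The cluster points are also attained in norm,
with no compactness assumption on $A$. Convergence of the whole sequence, which
is raised as a question in \cite[Remark~3]{GLR}, is not addressed here.

\end{document}
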